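\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\GHZ}{\operatorname{GHZ}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\geqdeg}{\trianglerighteq}
\newcommand{\eps}{\varepsilon}
\newcommand{\uN}{\underline{N}}
\newcommand{\uQ}{\underline{Q}}

\title{Restriction and Degeneration\\ on Dense and Minor-Free Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two tensors of order $k$ can be compared by putting copies of each on the $n$ edges of a hypergraph and counting how many direct summands of the first structure are needed to produce the second. Christandl proved that exact conversion (restriction) and approximate conversion (degeneration) give the same asymptotic preorder along subadditive sequences of hypergraphs. He asked whether this remains true for denser hypergraphs.

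We prove that, for fixed tensors over an infinite field, the exact and approximate counts differ by a factor $2^{o(n)}$ along every sequence of dense hypergraphs. Dense means that the vertices of a random edge have bounded total correlation, which includes all simple hypergraphs with edge density bounded away from zero. The same bound holds for hyperfinite sequences, for sequences whose incidence graphs exclude a fixed minor, for simple $k$-partite hypergraphs with $|V|^{k-o(1)}$ edges, and for subadditive sequences. For subrank and border subrank we prove the corresponding statement on all hypergraphs.

Over every finite field the two preorders differ, already for disjoint edges. For arbitrary sequences over an infinite field, such as bounded-degree expanders, their equality remains open.
\end{abstract}

\section*{Introduction}

Bini's interpolation argument \cite{bini} turns a degeneration of tensors into a restriction at the price of a direct sum, whose length is governed by the error degree. For the $n$-th power of a fixed degeneration this length is linear in $n$. This is why degenerations may be used freely in Strassen's asymptotic theory \cite{strassen}, and in recent work on the asymptotic rank of graph tensors \cite{brand}, where the powers are taken on a fixed vertex set. When the number of vertices grows, the argument still applies to degenerations that act edge by edge. Christandl, Jensen and Zuiddam used it in this way for disjoint edges \cite{cjz}, and Christandl, Lucia, Vrana and Werner for lattices \cite{clvw}. There are, however, conversions of tensor networks that do not act edge by edge \cite{resource}.

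Christandl \cite{christandl} attached an asymptotic preorder, a rank and a subrank to every sequence $\bH=\{H_n\}$ of hypergraphs, where $H_n$ has $n$ edges. His main results \cite[Theorems 12 and 13]{christandl} state that the preorder and the rank are unchanged when degenerations are allowed, provided that $\bH$ is \emph{subadditive}. This means that its large members can be assembled, up to few edges, from copies of its small members. We know of no later result that weakens this hypothesis. The case of denser hypergraphs is posed in \cite{christandl} as Open problem 3, and the comparison of subrank with border subrank is left open there even for subadditive sequences.

The difficulty is that a degeneration acting on all of $H_n$ comes with no useful bound on its error degree. It has to be replaced by many small degenerations, and without subadditivity there is no evident source for them.

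We show that they exist under assumptions that concern each hypergraph separately. A dense hypergraph, or one whose incidence graph excludes a fixed minor, can be cut into pieces of bounded size whose conversion costs add up to at most the cost of the whole plus $\delta n$. Over infinite fields, this answers Open problem 3 for all dense sequences and contains both theorems of \cite{christandl} (Theorem~\ref{th:main}). It also shows that the exponential rates of exact and approximate conversion agree when they are positive. Over the same fields we settle the subrank question for all sequences (Theorem~\ref{th:subrank}). Theorem~\ref{th:main} fails over every finite field (Theorem~\ref{th:finite}). We do not decide whether it holds for all sequences over $\mathbb C$.

The dense case combines linear programming duality with the removal theorem of Austin and Tao \cite{austintao} and the edge-colouring theorem of Pippenger, Spencer and Kahn \cite{ps,kahn}. The comparison of fractional and integral packings in dense graphs and hypergraphs goes back to \cite{haxell,rsst}. In the minor-free case we pass to bounded treedepth by \cite{devos,dvorak}, as Esperet and Norin did in property testing \cite{esperet}.

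The Tensors section fixes notation. The Hypergraph Restriction section reduces the problem to a combinatorial property that we call locality. The Asymptotic Hypergraph Restriction section states the main results and then proves locality for one family at a time. Remaining questions are in the Conclusion.

\section*{Tensors}

The ground field is infinite, except in Theorem~\ref{th:finite}. Logarithms are to base two. A tensor $T$ \emph{restricts} to a tensor $T'$ of the same order, $T\geq T'$, if $(\bigotimes_v m_v)T=T'$ for linear maps $m_v$ on the factors. It \emph{degenerates} to $T'$ with \emph{error degree} $e$, written $T\geqdeg^e T'$ or just $T\geqdeg T'$, if there are maps with entries polynomial in $\eps$ such that
$$\Big(\bigotimes_v m_v(\eps)\Big)T=\eps^d\,(T'+\eps T_1+\dots+\eps^eT_e)$$
for some $d$. Degenerations can be tensored, in which case error degrees add. They remain valid when factors are grouped together.

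We write $\boxtimes$ for the Kronecker product and $\GHZ_N=\sum_{i=1}^N e_i\otimes\dots\otimes e_i$ for the unit tensor of the order required by the context. Thus $\GHZ_N\boxtimes T$ is the direct sum of $N$ copies of $T$. The \emph{rank} $R(T)$ is the least $N$ with $\GHZ_N\geq T$, and the \emph{subrank} $Q(T)$ is the largest $N$ with $T\geq\GHZ_N$. Using $\geqdeg$ gives the \emph{border rank} $\underline R$ and the \emph{border subrank} $\uQ$.

\begin{lemma}[\cite{bini}]\label{lem:bini}
If $T\geqdeg^e T'$, then $\GHZ_{e+1}\boxtimes T\geq T'$.
\end{lemma}

Indeed, the polynomial $T'+\eps T_1+\dots+\eps^eT_e$ is a restriction of $T$ at every nonzero $\eps$, and its constant term is a linear combination of any $e+1$ such values. This is the only place where we need the field to be infinite.

\section*{Hypergraph Restriction}

Fix $k\geq2$. A \emph{hypergraph} $H$ is a finite family of edges, each an ordered $k$-tuple of distinct vertices. A tuple may occur several times, and the number of occurrences is its \emph{multiplicity}. If no tuple is repeated, $H$ is \emph{simple}. We discard isolated vertices and write $|H|$ for the number of edges. For a $k$-tensor $t$, the tensor $t_H$ has one factor for each vertex. It is obtained by taking a copy of $t$ for each edge and grouping the factors that sit at the same vertex \cite{clvw}.

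\begin{definition}
Fix nonzero $k$-tensors $t,t'$. Their \emph{conversion numbers} on $H$ are
\begin{align*}
N(H)&:=\min\{N:\GHZ_N\boxtimes t_H\geq t'_H\},\\
\uN(H)&:=\min\{N:\GHZ_N\boxtimes t_H\geqdeg t'_H\}.
\end{align*}
Both are $1$ for the empty hypergraph.
\end{definition}

If $t$ has rank one, these numbers are $R(t'_H)$ and $\underline R(t'_H)$.

We will use only a few formal properties of $\uN$. For the sake of a later induction we state them for \emph{$r$-rooted} hypergraphs. These have $r$ distinguished and numbered vertices, the roots, which are allowed to be isolated. Ordinary hypergraphs have $r=0$. The \emph{sum} $G\oplus G'$ identifies corresponding roots and is otherwise a disjoint union, and $\nu G$ is the sum of $\nu$ copies of $G$. We call $H$ a \emph{grouping} of $G$ if some map of the vertices that fixes the roots induces a bijection from the edges of $G$ to those of $H$.

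\begin{definition}
A \emph{cost function} with constant $L>0$ is a real function $c$ on isomorphism classes of $r$-rooted hypergraphs such that $c(\emptyset)=0$ and
\begin{itemize}
\item deleting one edge changes $c$ by at most $L$,
\item $c(G\oplus G')\leq c(G)+c(G')$,
\item $c(H)\leq c(G)$ whenever $H$ is a grouping of $G$.
\end{itemize}
It is \emph{additive} if the second condition always holds with equality. For $s\geq 1$ we set
$$c_s(H):=\min\sum_a c(G_a),$$
where the minimum is over all partitions of the edges of $H$ into pieces $G_a$ with at most $s$ edges each.
\end{definition}

For any such partition, $H$ is a grouping of $\bigoplus_aG_a$. Hence $c_1\geq c_2\geq\dots\geq c$, and $c_s(H)=c(H)$ when $|H|\leq s$. The function $c_s$ is again a cost function with constant $L$: an edge can be removed from its piece or added as a new piece, and partitions carry over to sums and groupings.

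\begin{lemma}\label{lem:cost}
The function $c=\log\uN$ is a cost function. For every $s$ there is an $e_s$, depending only on $s,t,t'$, such that for all $H$
$$\log N(H)\leq c_s(H)+\log(e_s|H|+1).$$
\end{lemma}
\begin{proof}
A tensor product of unit tensors of sizes $N_1$ and $N_2$, on any two vertex sets, has rank at most $N_1N_2$. Tensoring degenerations and grouping factors therefore gives the second and third conditions. A single edge has $\uN\leq R(t')$, so $c(H)\leq c(H-x)+\log R(t')$ for every edge $x$. Conversely,
$$\GHZ_{R(t)}\boxtimes t_{H-x}\geq t_H\qquad\text{and}\qquad t'_H\geq t'_{H-x},$$
so $c(H-x)\leq c(H)+\log R(t)$. Here vertices that become isolated carry one-dimensional factors, which do not affect conversion numbers.

Choose a degeneration attaining $\uN(G)$ for each of the finitely many $G$ with at most $s$ edges, and let $e_s$ be the largest error degree among them. For a partition of $H$ attaining $c_s(H)$, the product of these degenerations uses $2^{c_s(H)}$ direct summands and has error degree at most $e_s|H|$. Now apply Lemma~\ref{lem:bini}.
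\end{proof}

The last step is the interpolation argument of \cite{christandl}, with pieces that need not be alike. It remains to find out when $c_s$ approximates $c$.

\begin{definition}
A class $\cC$ of $r$-rooted hypergraphs is \emph{local} if for every cost function $c$ and every $\delta>0$ there is an $s$ such that
$$c_s(H)\leq c(H)+\delta|H|\qquad\text{for all }H\in\cC.$$
\end{definition}

\begin{lemma}\label{lem:closure}
A class $\cC$ of $r$-rooted hypergraphs is local in each of the following cases.
\begin{enumerate}
\item[(i)] It is finite.
\item[(ii)] For every $\delta>0$ there is a local class $\cC_\delta$ such that each $H\in\cC$ becomes a member of $\cC_\delta$ after at most $\delta|H|$ edges are deleted.
\item[(iii)] For some $r'\geq r$ there is a local class of $r'$-rooted hypergraphs from which every member of $\cC$ is obtained by treating the last $r'-r$ roots as ordinary vertices.
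\end{enumerate}
\end{lemma}
\begin{proof}
In (i), let $s$ exceed all numbers of edges. In (ii), the deletion changes $c_s-c$ by at most $2L\delta|H|$. In (iii), an $r'$-rooted sum is a grouping of the corresponding $r$-rooted sum. So every cost function on $r$-rooted hypergraphs defines one on $r'$-rooted hypergraphs, with the same values of $c_s$.
\end{proof}

\section*{Asymptotic Hypergraph Restriction}

From now on $\bH=\{H_n\}$ is a sequence of hypergraphs with $|H_n|=n$.

\begin{definition}[\cite{christandl}]
The tensor $t$ \emph{$\bH$-restricts} to $t'$ if $N(H_n)\leq2^{o(n)}$, and it \emph{$\bH$-degenerates} to $t'$ if $\uN(H_n)\leq2^{o(n)}$. The \emph{$\bH$-rank} of $t$ is $\liminf R(t_{H_n})^{1/n}$ and its \emph{$\bH$-subrank} is $\limsup Q(t_{H_n})^{1/n}$. The border versions use $\underline R$ and $\uQ$. The sequence is \emph{subadditive} if, for every function $n_0(n)=o(n)$ tending to infinity, $H_n$ is a grouping of a sum of copies of $H_{n_0(n)}$ and a hypergraph with $o(n)$ edges.
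\end{definition}

We measure density in a way that allows multiple edges and very unequal degrees. Let $(X_1,\dots,X_k)$ be the tuple of a uniformly random edge of $H$, and let $h$ denote Shannon entropy. The \emph{total correlation} of $H$ is
$$I(H):=h(X_1)+\dots+h(X_k)-h(X_1,\dots,X_k).$$
We call $\bH$ \emph{dense} if $I(H_n)$ is bounded.

The \emph{incidence graph} of $H$ has a node for each vertex other than the roots, and one node for each distinct $k$-set that underlies an edge. Adjacency is membership, so multiplicities play no role. Finally, $H$ is \emph{$k$-partite} if its vertices split into parts $V_1,\dots,V_k$ with all edges in $V_1\times\dots\times V_k$.

\begin{theorem}\label{th:main}
Suppose that $\bH$ satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] It is dense. More generally, for every $\delta>0$ there is a $K$ such that from each $H_n$ one can delete at most $\delta n$ edges so that every remaining connected component has total correlation at most $K$.
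\item[(b)] The incidence graphs of the $H_n$ exclude some fixed graph as a minor.
\item[(c)] The $H_n$ are simple and $k$-partite, and $n=|V(H_n)|^{k-o(1)}$.
\item[(d)] It is subadditive.
\end{enumerate}
Then for all nonzero $k$-tensors $t,t'$ over an infinite field,
$$\uN(H_n)\leq N(H_n)\leq 2^{o(n)}\,\uN(H_n).$$
In particular, $\bH$-restriction coincides with $\bH$-degeneration, and $\bH$-rank with $\bH$-border rank.
\end{theorem}
\begin{proof}
We show below that the class $\{H_n\}$ is local. In case (a) this follows from Theorems~\ref{th:dense} and~\ref{th:sums} together with Lemma~\ref{lem:closure}(ii). Cases (b), (c) and (d) are Theorem~\ref{th:minor}, Theorem~\ref{th:partite} and Lemma~\ref{lem:subadd}. Given $\delta>0$, locality and Lemma~\ref{lem:cost} provide an $s$ with
$$\log N(H_n)\leq\log\uN(H_n)+\delta n+\log(e_sn+1)$$
for all $n$. This proves the upper bound, and the lower bound is immediate. For the ranks, take $t$ of rank one.
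\end{proof}

\begin{example}
If all multiplicities are at most $m$, then $I(H)\leq\log(m|V(H)|^k/|H|)$. So every sequence of simple hypergraphs with $n=\Omega(|V(H_n)|^k)$ is dense, as is every sequence on a bounded number of vertices. Condition (a) also covers \emph{hyperfinite} sequences, in which the components left after deleting $\delta n$ edges have size bounded in terms of $\delta$. Condition (b) covers tensors on the $k$-gonal faces of arbitrary plane graphs, with arbitrary degrees and multiplicities.

Such sequences need not be subadditive. For $k=2$, take dense simple graphs that are bipartite for even $n$ and contain a triangle for large odd $n$. A graph with a triangle cannot be grouped into a subgraph of a bipartite graph.
\end{example}

For the subrank no condition on the hypergraphs is needed.

\begin{theorem}\label{th:subrank}
For every sequence $\bH$ and every nonzero $k$-tensor $t$ over an infinite field,
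$$\uQ(t_{H_n})\leq2^{o(n)}Q(t_{H_n}).$$
In particular, $\bH$-subrank coincides with $\bH$-border subrank.
\end{theorem}
\begin{proof}
Suppose that $\uQ(t_{H_n})>2^{\delta n}Q(t_{H_n})\geq 2^{\delta n}$ for some $\delta>0$ and infinitely many $n$, and consider only these $n$. Border subrank is at most the rank of any flattening. If the local dimensions of $t$ are at most $d$, where $d\geq2$, every vertex therefore has degree at least $\delta n/\log d$. So the number of vertices is bounded. After passing to a subsequence, the vertex set is fixed, each tuple $x$ has multiplicity $(\mu(x)+o(1))n$ for some $\mu(x)\geq0$, and $\frac1n\log\uQ(t_{H_n})$ tends to some $\gamma\geq\delta$.

Let $F$ contain each tuple with $\mu(x)>0$ once, and regard $t_F$ as a tensor on the whole vertex set. No flattening of $t_F$ has rank one, since the same flattening of $t_{H_n}$ would then have rank $2^{o(n)}$. A tensor without a flattening of rank one has Kronecker powers of unbounded subrank (\cite{strassen}; see \cite[Theorem 1.4]{cgz}). Fix $a$ with $Q(t_F^{\boxtimes a})\geq\max\{2,R(t)\}$.

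Choose $\eta>0$ with $3\eta\gamma<\delta$. For a large index $i$ of the subsequence, form $G$ from $H_i$ by replacing each of the $o(i)$ edges with $\mu(x)=0$ by $a$ copies of all edges of $F$. Then $t_G\geq t_{H_i}$. We fix $i$ so large that
$$\log\uQ(t_G)\geq(1-\eta)\gamma i$$
and each $x$ has multiplicity at most $(1+\eta)\mu(x)i$ in $G$. Let $e$ be the error degree of a degeneration attaining $\uQ(t_G)$.

Put $\nu=\lfloor(1-2\eta)n/i\rfloor$. For large $n$, the hypergraph $H_n$ contains $\nu$ edge-disjoint copies of $G$ and a further $\Omega(n)$ copies of $F$, all on the fixed vertex set. The copies of $F$ restrict to $\GHZ_{\nu e+1}$. By Lemma~\ref{lem:bini},
$$\log Q(t_{H_n})\geq\nu\log\uQ(t_G)\geq(1-3\eta-o(1))\gamma n.$$
This contradicts $\log Q(t_{H_n})<(\gamma-\delta+o(1))n$.
\end{proof}

We now prove the locality statements. They involve no tensors.

\paragraph{Subadditive}

\begin{lemma}\label{lem:subadd}
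The members of a subadditive sequence form a local class.
\end{lemma}
\begin{proof}
Otherwise there are a cost function $c$, a $\delta>0$ and increasing indices $n_j\geq j^2$ with $c_j(H_{n_j})>c(H_{n_j})+\delta n_j$. Let $\gamma=\liminf c(H_n)/n$, attained along $b_1<b_2<\cdots$. For $j\geq b_1$ and $n_j\leq n<n_{j+1}$, let $n_0(n)$ be the largest $b_i\leq j$. Then $n_0(n)\leq\sqrt n$ and $n_0(n)\to\infty$. By subadditivity, all but $o(n_j)$ edges of $H_{n_j}$ split into groupings of $H_{n_0(n_j)}$, which have at most $j$ edges. Hence
$$c_j(H_{n_j})\leq(\gamma+o(1))n_j\leq c(H_{n_j})+o(n_j),$$
a contradiction.
\end{proof}

\paragraph{Disjoint}

A sum can cost much less than its summands together, so locality does not pass to sums term by term. We first reduce to additive cost functions. By Fekete's lemma,
$$\hat c(G):=\lim_{\nu\to\infty}c(\nu G)/\nu$$
exists. It is a cost function with the same constant as $c$, and it satisfies $\hat c\leq c$ and $\hat c(\nu G)=\nu\hat c(G)$. The next lemma adapts a standard proof of the Hahn--Banach theorem.

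\begin{lemma}\label{lem:hb}
For every cost function $c$ and every $G$, there is an additive cost function $\phi\leq c$ with the same constant and with $\phi(G)=\hat c(G)$.
\end{lemma}
\begin{proof}
The sequence $\hat c(X\oplus\nu G)-\nu\hat c(G)$ starts at $\hat c(X)$ for $\nu=0$, is non-increasing and is at least $-L|X|$. Call its limit $c^G(X)$. Then $c^G\leq c$ is a cost function with constant $L$. Here the condition on sums follows by splitting $X\oplus Y\oplus2\nu G$ into $X\oplus\nu G$ and $Y\oplus\nu G$, and the others hold for each $\nu$. By construction,
$$c^G(X\oplus G)=c^G(X)+\hat c(G)\qquad\text{for all }X.$$
Moreover, if $c(X\oplus G')=c(X)+a$ holds for all $X$, then the same identity holds for $\hat c$, and hence for $c^G$.

List all hypergraphs as $G_1=G,G_2,\dots$ and apply the operations $c\mapsto c^{G_i}$ in turn. The resulting functions decrease to a cost function $\phi$ with $\phi(X\oplus G_i)=\phi(X)+a_i$ for all $i$ and $X$, where $a_1=\hat c(G)$. Taking $X=\emptyset$ shows that $a_i=\phi(G_i)$.
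\end{proof}

\begin{theorem}\label{th:sums}
If $\cC$ is a local class of $r$-rooted hypergraphs, then so is the class of all finite sums of its members.
\end{theorem}
\begin{proof}
Fix $0<\delta<1$ and a cost function $c$, scaled to have constant $1$. Let $\Phi$ be the set of additive cost functions $\phi\leq c$ with constant $1$. It is closed in the product $\prod_X[-|X|,|X|]$ and therefore compact.

For $\phi\in\Phi$, choose $s(\phi)$ such that $\phi_{s(\phi)}(H)\leq\phi(H)+\delta|H|$ on $\cC$. Consider the open neighbourhood of $\phi$ consisting of those $\psi\in\Phi$ with $\psi<\phi+\delta$ on all hypergraphs with at most $s(\phi)$ edges. Its members satisfy $\psi(X)\leq\phi_{s(\phi)}(X)+\delta|X|$ for every $X$. Finitely many such neighbourhoods, say those of $\phi^1,\dots,\phi^p$, cover $\Phi$. Put $f^i=\phi^i_{s(\phi^i)}$.

Apply locality of $\cC$ to the cost function $\sum_if^i$. We obtain an $s$ and, for each $H\in\cC$, a partition into pieces $G_a$ with at most $s$ edges such that
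$$\sum_i\Big(\sum_af^i(G_a)-f^i(H)\Big)\leq\delta|H|.$$
Each bracket is nonnegative, so each is at most $\delta|H|$. This single partition thus satisfies
\begin{equation}\label{eq:common}
\sum_af^i(G_a)\leq\phi^i(H)+2\delta|H|\qquad\text{for all }i.
\end{equation}

Now let $H$ be a nonempty sum of members of $\cC$, and partition each summand in this way. Since the $\phi^i$ are additive, \eqref{eq:common} still holds. Put $G=\bigoplus_aG_a$ and $n=|G|=|H|$. By Lemma~\ref{lem:hb} there is a $\psi\in\Phi$ with $\psi(G)=\hat c(G)$. It lies in the neighbourhood of some $\phi^i$, so
\begin{equation}\label{eq:hat}
\hat c(G)=\sum_a\psi(G_a)\leq\sum_af^i(G_a)+\delta n\leq c(H)+3\delta n.
\end{equation}

It remains to remove the regularisation. Let $F_1,F_2,\dots$ be the finite list of nonempty hypergraphs with at most $s$ edges. Fix an integer $u\geq\delta^{-1}\sum_l|F_l|$. Then fix $\nu$ such that $c(\nu Y)\leq\nu(\hat c(Y)+\delta u)$ whenever $|Y|\leq u$. Neither number depends on $H$. Write $G=\bigoplus_la_lF_l$ and set
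$$Y=\bigoplus_l\lfloor ua_l/n\rfloor F_l,\qquad w=\lfloor n/(u\nu)\rfloor.$$
Then $(1-\delta)u\leq|Y|\leq u$, and $G$ is the sum of $w\nu Y$ and a remainder with $b\leq\delta n+u\nu$ edges. Using $w$ pieces $\nu Y$ and $b$ single edges, we get
$$c_{u\nu}(H)\leq c_{u\nu}(G)\leq\hat c(w\nu Y)+\delta n+b\leq\hat c(G)+\delta n+2b.$$
By \eqref{eq:hat} this is at most $c(H)+7\delta n$ once $n\geq2u\nu/\delta$. A smaller $H$ can be taken as a single piece.
\end{proof}

\paragraph{Minor-free}

A graph has \emph{treedepth} at most $1$ if it has no edges. It has treedepth at most $d$ if each component has a node whose deletion leaves treedepth at most $d-1$. Passing to a subgraph does not increase treedepth.

We use the following fact. For every graph $J$ and every $\delta>0$ there is a $d$ such that each graph without a $J$-minor admits a random set of nodes that contains any given node with probability at most $\delta$, and whose deletion always leaves treedepth at most $d$. To obtain it, first apply \cite{devos}: for each $a$, the nodes split into $a$ classes such that deleting any one class leaves treewidth bounded in terms of $a$ and $J$. Delete a random class. Then apply \cite[Theorem 28]{dvorak}, which gives the stated fact for graphs of bounded treewidth.

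\begin{theorem}\label{th:minor}
For every graph $J$, the hypergraphs whose incidence graph has no $J$-minor form a local class.
\end{theorem}
\begin{proof}
Sample a set of nodes as above. Delete every edge for which the set contains its underlying $k$-set or one of its vertices. On average, at most $(k+1)\delta|H|$ edges are deleted. By Lemma~\ref{lem:closure}(ii) it suffices to treat incidence graphs of treedepth at most $d$. We do this by induction on $d$, for all numbers $r$ of roots.

If $d=1$, every edge consists of roots. The hypergraph is then a sum of single edges, and Lemma~\ref{lem:closure}(i) and Theorem~\ref{th:sums} apply.

Let $d\geq2$. A hypergraph is the sum of the hypergraphs given by the components of its incidence graph. By Theorem~\ref{th:sums} we may therefore assume that the incidence graph is connected. Choose a node whose deletion leaves treedepth at most $d-1$. If it is a vertex, make it a root. If it is a $k$-set, make all its elements roots, which isolates the node. Add isolated roots until there are $r+k$ roots. The new incidence graph has treedepth at most $d-1$, so the induction hypothesis and Lemma~\ref{lem:closure}(iii) complete the proof.
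\end{proof}

\paragraph{Dense}

We will relax the choice of a partition to a linear program. Its dual assigns prices to the edges, and these prices control the cost function on almost all small samples. A removal theorem extends this control to nearly the whole hypergraph. We begin with the tool that rounds fractional solutions.

\begin{lemma}\label{lem:round}
For all $\ell$ and $\delta>0$ there is a $\beta>0$ with the following property. Let $(A_i)$ be a finite family of nonempty sets of size at most $\ell$, with rational weights $y_i\geq0$ and real gains $g_i\geq0$. Suppose that the sets containing any given point have total weight at most $1$, and those containing any two given distinct points have total weight at most $\beta$. Then some pairwise disjoint subfamily has total gain at least $(1-\delta)\sum_iy_ig_i$.
\end{lemma}
\begin{proof}
By \cite{ps,kahn} there is a $\beta>0$ such that, for large $D$, a set system with sets of size at most $\ell+1$, degrees at most $D$ and codegrees at most $\beta D$ splits into at most $(1+\delta)D$ matchings. Let $D\geq1/\beta$ be a large common denominator of the $y_i$. Take $Dy_i$ copies of $A_i$ and add a private point to each copy. The total gain is $D\sum_iy_ig_i$, so the best of the matchings is as required.
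\end{proof}

Fix finite nonempty sets $\Sigma_0,\dots,\Sigma_k$ with $|\Sigma_k|\geq2$. A \emph{colouring} of a finite set $V$ assigns an element of $\Sigma_i$ to each $i$-tuple of distinct elements, for $0\leq i\leq k$. A property of colourings is \emph{hereditary} if it is preserved by pulling back along injections. For a probability vector $\pi$ on $V$ and $S\subseteq V$, we write $\pi_S=\prod_{v\in S}\pi(v)$.

\begin{lemma}\label{lem:removal}
For every hereditary property $\cP$ and every $\eps>0$ there are $s$ and $\eta>0$ with the following property. Let $\pi$ be a positive rational probability vector on $V$, and let $\chi$ be a colouring of $V$. Suppose that, with probability at least $1-\eta$, $s$ independent samples from $\pi$ are distinct and induce a colouring in $\cP$. Then there is a colouring $\chi'\in\cP$ of $V$ with
$$\sum_{|S|\leq k,\ \chi|_S\neq\chi'|_S}\pi_S\leq\eps.$$
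\end{lemma}
\begin{proof}
Put $\eps'=\eps/(k+1)$. Austin and Tao \cite[Theorem 1.5]{austintao} provide $s$ and $\eta$ such that the following holds when $|U|\geq s$. If a colouring of $U$ satisfies $\cP$ on at least a fraction $1-\eta$ of the $s$-subsets, then some colouring in $\cP$ has the same restriction to all but a fraction $\eps'$ of the $k$-subsets. By averaging, it then has the same restriction to all but a fraction $\eps'$ of the $i$-subsets, for each $i\leq k$.

Take a large set $U$ and a map $U\to V$ whose fibre over $v$ has size $\pi(v)|U|$. Pull $\chi$ back to the tuples with entries in distinct fibres, and colour the other tuples arbitrarily. The hypothesis of the theorem is satisfied, so we obtain a nearby colouring of $U$ in $\cP$. Choose one point from each fibre, uniformly and independently, and let $\chi'$ be the colouring of $V$ that it induces on these points. By heredity, $\chi'\in\cP$. An $i$-set $S\subseteq V$ has $|U|^i\pi_S$ equally likely lifts. Hence the sets of size $i$ contribute at most $\eps'\binom{|U|}{i}/|U|^i\leq\eps'$ to the expectation of the displayed sum.
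\end{proof}

\begin{theorem}\label{th:dense}
For every $K$, the hypergraphs with $I(H)\leq K$ form a local class.
\end{theorem}
\begin{proof}
Suppose not. Then there are a cost function $c$ with constant $\frac12$, a $\delta\in(0,1)$ and hypergraphs $H^j$ with $I(H^j)\leq K$ such that
\begin{equation}\label{eq:bad}
c_j(H^j)>c(H^j)+7\delta|H^j|\qquad\text{for all }j.
\end{equation}
We work with the \emph{gain} $g(G)=\frac12|G|-c(G)$. Adding an edge increases $g$ by an amount in $[0,1]$. The quantity $g_\ell(G):=\frac12|G|-c_\ell(G)$ is the largest total gain of edge-disjoint pieces of $G$ with at most $\ell$ edges each. We write $n=|H^j|$ and $m(x)$ for the multiplicity of $x$ in $H^j$. The constants $M,C,s,\eta,\ell,A$ chosen below do not depend on $j$.

\smallskip\noindent\emph{Step 1: separating scales.}
Number the vertices of $H^j$ by decreasing degree, followed by isolated vertices as needed, and put $\rho(v)=\deg(v)/(kn)$. Pass to a subsequence along which, for every $a$, both $\rho(a)$ and the fraction of edges of multiplicity $a$ converge. The limits $\rho_a$ and $\theta_a$ are summable. Choose $M\geq1$ with $\sum_{a>M}(k\rho_a+\theta_a)<\delta$. If $M_j\to\infty$ slowly enough and $j$ is large, then at most $\delta n$ edges have multiplicity in $(M,M_j]$ or meet a vertex with number in $(M,M_j]$. Delete these edges.

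Let $V$ consist of the vertices of $H^j$ with number above $M_j$ and $\rho(v)>0$. Set $\pi(v)=\rho(v)\leq1/M_j$ for these vertices. Add new isolated vertices to $V$, with positive rational weights at most $1/M_j$, so that $\pi$ becomes a probability vector. All remaining edges lie in $[M]\cup V$, where $[M]=\{1,\dots,M\}$. For a tuple $x$, let $S(x)$ be the set of its entries outside $[M]$.

Let $\mu=m/n$, and let $\lambda$ be the product of the $k$ marginals of $\mu$. Then $I(H^j)$ is the $\mu$-expectation of $\log(\mu/\lambda)$. The negative part of this logarithm has expectation at most $1$, because $\log u\leq u$. By Markov's inequality, all but $\delta n$ edges satisfy $\mu(x)\leq2^{(K+1)/\delta}\lambda(x)$. For tuples in $[M]\cup V$ we have $\lambda(x)\leq k^k\pi_{S(x)}$ and $\sum_x\pi_{S(x)}\leq(M+1)^k$. Put
$$C=\max\{k^k2^{(K+1)/\delta},\ (M+1)^k/\delta\}.$$
It follows that at most $2\delta n$ of the remaining edges violate
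\begin{equation}\label{eq:mult}
n\pi_{S(x)}/C\leq m(x)\leq Cn\pi_{S(x)}.
\end{equation}
Delete them as well and call the result $H$. We have removed at most $3\delta n$ edges, and the surviving tuples have kept their multiplicities.

An edge of $H$ is \emph{thin} if its multiplicity is at most $M$. Otherwise it is \emph{thick}, and its multiplicity exceeds $M_j$. We partition the edges into \emph{packets}: the thin edges with a given set $S(x)$ form one packet, and each thick edge is a packet by itself.

\smallskip\noindent\emph{Step 2: a hereditary property.}
A \emph{pattern} on a finite set $U$ assigns to every $k$-tuple of distinct elements of $[M]\sqcup U$ a capacity in $\{0,\dots,M,\infty\}$ and a price in $\delta\mathbb Z\cap[0,3]$. Patterns are colourings in the sense above. The colour of $(u_1,\dots,u_i)$ lists the data of those $k$-tuples whose entries in $U$ are $u_1,\dots,u_i$, in this order.

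Call a hypergraph $G$ with vertices in $[M]\sqcup U$ \emph{admissible} if the following holds for each $S\subseteq U$. Among the tuples $x$ of finite capacity with $S(x)=S$, either none occurs in $G$, or each occurs exactly as often as its capacity. Tuples of infinite capacity may occur any number of times. A pattern has property $\cP$ if, for every admissible $G$, the gain $g(G)$ is at most the total price of the edges of $G$. This property is hereditary.

Let $s$ and $\eta$ be given by Lemma~\ref{lem:removal} for $\eps=\delta/(C(M+k)^k)$. There are finitely many patterns on $s$ points. Choose $\ell\geq1$ such that each of them that violates $\cP$ does so through an admissible hypergraph with at most $\ell$ edges. Finally, fix an integer $A\geq2/(\delta\eta)$.

\smallskip\noindent\emph{Step 3: a fractional packing.}
For $\omega\in V^s$, let $\mathcal G(\omega)$ be the set of unions of packets that have at most $\ell$ edges and use only vertices from $[M]$ and $\omega$. We include the empty union. Let $\Lambda$ be the maximum of $\sum y(\omega,G)g(G)$ over nonnegative weights $y(\omega,G)$, where $G\in\mathcal G(\omega)$, subject to
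\begin{align*}
\sum_{(\omega,G):\,p\subseteq G}y(\omega,G)&\leq1&&\text{for every packet }p,\\
\sum_{G}y(\omega,G)&\leq An\,\pi^{\otimes s}(\omega)&&\text{for every }\omega.
\end{align*}
Since $g(G)\leq|G|$, we have $\Lambda\leq n$. The constraints are rational, so there is a rational optimum. By averaging, we may take it to be invariant under all permutations of parallel thick edges.

We check that pairs of packets carry little weight. Let $a(p)=1$ for a thin packet $p$, and let $a(p)$ be the multiplicity of its edge for a thick one. Consider distinct packets $p,p'$ with sets $S,S'\subseteq V$. By \eqref{eq:mult},
$$n\pi_S\leq CMa(p)\qquad\text{and}\qquad n\pi_{S'}\leq CMa(p').$$
The variables for which $\omega$ contains $S\cup S'$ have total weight at most $Ans^{2k}\pi_{S\cup S'}$. The orbit of $(p,p')$ under the permutations has at least $a(p)a(p')/2$ elements, and each $G$ contains at most $\ell^2$ ordered pairs of packets. So the variables with $p\cup p'\subseteq G$ have total weight at most
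$$2\ell^2As^{2k}\,\frac{n\pi_{S\cup S'}}{a(p)a(p')}\leq\frac{2\ell^2As^{2k}CM}{M_j}.$$
For the last inequality there are two cases. If one of the packets, say $p'$, is thick, then $a(p')>M_j$. If both are thin, then $S\neq S'$, say $S'\not\subseteq S$, and $\pi_{S\cup S'}\leq\pi_S/M_j$.

This bound tends to zero. We apply Lemma~\ref{lem:round} to the nonempty $G$, with packets as points, and obtain for large $j$
\begin{equation}\label{eq:primal}
\Lambda\leq g_\ell(H)+\delta n\leq g_\ell(H^j)+\delta n.
\end{equation}

\smallskip\noindent\emph{Step 4: prices.}
By linear programming duality there are $f(p)\geq0$ and $z(\omega)\geq0$ such that, with $f(G)=\sum_{p\subseteq G}f(p)$,
\begin{gather}
g(G)\leq f(G)+z(\omega)\qquad\text{for all }G\in\mathcal G(\omega),\label{eq:dual1}\\
f(H)+An\sum_\omega\pi^{\otimes s}(\omega)z(\omega)\leq\Lambda.\label{eq:dual2}
\end{gather}
After averaging, $f$ is constant on parallel thick edges. We may also replace $f(p)$ by $\min\{f(p),|p|\}$. To see that \eqref{eq:dual1} survives, apply it to $G$ without the packets whose price was lowered, and recall that adding such a packet $p$ increases $g$ by at most $|p|$.

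Spread the price of each packet evenly over its edges. This gives every tuple of $H$ a price $f(x)\in[0,1]$. Choose $f^+(x)\in\delta\mathbb Z$ with $f(x)+\delta\leq f^+(x)\leq f(x)+2\delta$. Define a pattern $\chi$ on $V$ as follows. A tuple of $H$ has price $f^+(x)$, and its capacity is $m(x)$ if it is thin and $\infty$ if it is thick. All other tuples have price and capacity zero.

Suppose that $\omega$ has distinct entries and that $\chi$ violates $\cP$ on them. Then some admissible $G$ with $1\leq|G|\leq\ell$ has $g(G)>f^+(G)$. Once $M_j\geq\ell$, there are enough thick edges to realise $G$ as a member of $\mathcal G(\omega)$. Hence $z(\omega)>\delta$ by \eqref{eq:dual1}. By \eqref{eq:dual2} and $\Lambda\leq n$, such $\omega$ have probability at most $1/(A\delta)\leq\eta/2$. Repeated entries have probability at most $s^2/M_j$, which is at most $\eta/2$ for large $j$. Lemma~\ref{lem:removal} therefore provides a pattern $\chi'\in\cP$ close to $\chi$.

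Let $G^*$ consist of the edges $x$ of $H$ for which $\chi$ and $\chi'$ agree on $S(x)$. At most $(M+k)^k$ tuples share a set $S(x)$. So by \eqref{eq:mult}, at most $(M+k)^kCn\eps=\delta n$ edges of $H$ are missing from $G^*$. The hypergraph $G^*$ is admissible for $\chi'$, and its edges have the prices $f^+$. Using \eqref{eq:dual2} and \eqref{eq:primal}, we conclude that
$$g(H^j)\leq g(G^*)+4\delta n\leq f^+(G^*)+4\delta n\leq\Lambda+6\delta n\leq g_\ell(H^j)+7\delta n.$$
This says that $c_\ell(H^j)\leq c(H^j)+7\delta n$, which contradicts \eqref{eq:bad} for $j\geq\ell$.
\end{proof}

\paragraph{Partite}

For simple $k$-partite hypergraphs the density may tend to zero, and the limiting cost can be identified. Let $B_q$ be the complete $k$-partite hypergraph with parts of size $q$.

\begin{theorem}\label{th:partite}
Let the $H_n$ be simple and $k$-partite with $n=|V(H_n)|^{k-o(1)}$. Then they form a local class, and for every cost function $c$,
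$$\lim_{n\to\infty}c(H_n)/n=\gamma:=\inf_qc(B_q)/q^k.$$
\end{theorem}
\begin{proof}
Fix a nonempty simple $k$-partite $H$, and let $q$ be large. Permutations within the parts act transitively on the edges of $B_q$. We can therefore give all copies of $H$ in $B_q$ the same weight, so that each edge carries weight $1$. The total weight is $q^k/|H|$. An ordered pair of distinct edges has an orbit of size at least $q^k(q-1)$, so it carries weight at most $|H|/(q-1)$. By Lemma~\ref{lem:round}, edge-disjoint copies of $H$ cover all but $o(q^k)$ edges as $q\to\infty$. Thus $c(B_q)/q^k\leq c(H)/|H|+o(1)$, and $c(H)\geq\gamma|H|$.

Conversely, fix $q$ with $c(B_q)\leq(\gamma+\delta)q^k$. By a theorem of Erd\H{o}s \cite{erdos}, a family of $k$-subsets of a $v$-set with no unordered copy of $B_q$ has $O(v^{k-1/q^{k-1}})$ members. In a $k$-partite hypergraph, each class of such a copy lies in a single part, so it is also an ordered copy. Removing copies of $B_q$ from $H_n$ for as long as possible therefore leaves $o(n)$ edges. Hence
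$$\gamma n\leq c(H_n)\leq c_{q^k}(H_n)\leq(\gamma+2\delta)n$$
for large $n$. The finitely many other $H_n$ can be taken as single pieces.
\end{proof}

In particular, all sequences of type (c) in Theorem~\ref{th:main} define the same preorder and the same rank.

\begin{remark}\label{rem:limits}
Locality has two natural limits. First, a class of maximum degree $\Delta$ is local only if it is hyperfinite. Indeed, $c(H)=|V(H)|$ is a cost function. In a partition of cost at most $c(H)+\delta|H|$, at most $\delta|H|$ vertices belong to more than one piece. Deleting the at most $\Delta\delta|H|$ edges through them leaves components of bounded size.

Second, the bound $K$ in Theorem~\ref{th:dense} cannot be replaced by any function of $|H|$ that tends to infinity. For $k=2$, the size of a maximum cut is a cost function. The usual random construction gives graphs of arbitrarily large girth in which every cut contains at most $3/5$ of the edges. Replace each vertex by the same large number of twins. This preserves the bound on cuts and the total correlation, while every piece with fewer edges than the original girth is bipartite.

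These examples concern general cost functions. They do not separate $N$ from $\uN$.
\end{remark}

\paragraph{Finite fields}

Over a finite field, Lemma~\ref{lem:bini} runs out of evaluation points. We show that no other argument can replace it. Let
$$W=e_1\otimes e_0\otimes e_0+e_0\otimes e_1\otimes e_0+e_0\otimes e_0\otimes e_1.$$
The identity $(e_0+\eps e_1)^{\otimes3}-e_0^{\otimes3}=\eps W+O(\eps^2)$ gives $\GHZ_2\geqdeg W$ over every field. Our proof uses products of generalised flattenings, as in \cite{cjz}, but chooses them at random. Rank bounds that exploit a small field are classical; see for instance \cite{brown}.

\begin{theorem}\label{th:finite}
Over $\mathbb F_q$, the tensor $W^{\otimes n}$ of order $3n$ has rank at least $(2+\frac1{3q})^n$. Consequently, if $t=\GHZ_2$, $t'=W$ and $H_n$ consists of $n$ disjoint edges, then
$$\uN(H_n)=1\qquad\text{and}\qquad N(H_n)\geq\Big(1+\frac1{6q}\Big)^n.$$
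\end{theorem}
\begin{proof}
Put $p=1/(6q+1)$. Define a random linear map $F$ from $(\mathbb F_q^2)^{\otimes3}$ to $2\times2$ matrices as follows. With probability $1-p$, choose one of the three factors and an element $a\in\mathbb F_q$ uniformly, and contract that factor with $e_0^*+ae_1^*$. With probability $p$, set the coefficient of $e_0^{\otimes3}$ to zero and contract the first factor with $e_0^*$. In every case $F(W)$ is $e_0\otimes e_1+e_1\otimes e_0$ plus a multiple of $e_0\otimes e_0$, so it has rank two.

Let $u$ be a tensor of rank one. Then $\rk F(u)$ is at most one for maps of the first kind and at most two for the second kind. If $u$ is a multiple of $e_0^{\otimes3}$, the map of the second kind annihilates it, so $\mathbb E\rk F(u)\leq1-p$. Otherwise some factor of $u$ has a nonzero $e_1$-coordinate, and at least one of the $3q$ maps of the first kind annihilates $u$. In this case too,
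$$\mathbb E\rk F(u)\leq(1-p)\Big(1-\frac1{3q}\Big)+2p=1-p.$$

Now apply the product of $n$ independent copies of $F$ to a shortest decomposition of $W^{\otimes n}$. Matrix rank is subadditive, and multiplicative under Kronecker products. Taking expectations gives $2^n\leq R(W^{\otimes n})(1-p)^n$, which is the first claim. The second follows from $R(W^{\otimes n})\leq2^nN(H_n)$.
\end{proof}

\section*{Conclusion}

Over infinite fields, exact and approximate conversion have the same exponential cost on dense, minor-free and hyperfinite hypergraphs. The reason is combinatorial: on these classes every cost function is approximated by partitions into pieces of bounded size. Subrank and border subrank have the same exponential growth on all hypergraphs.

Whether $\bH$-restriction equals $\bH$-degeneration for every $\bH$ over $\mathbb C$ remains open. By Remark~\ref{rem:limits}, expanders of bounded degree are not local, so they require an argument that uses more about tensors than Lemma~\ref{lem:cost} does. Our proofs also rely on compactness and give no rate for the term $o(n)$. It would be useful to have an explicit bound on $N/\uN$ that is subexponential on dense hypergraphs.

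\end{document}
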